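# Limited Independence for Sampling Algorithms in Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract** Sample-Augment algorithms connect a random sample of the terminals and then attach the others. Van Zuylen (Algorithmica 60:110–151, 2011) derandomized them by bounding the cost of connecting the sample by an affine function. We ask what is gained by polynomials of degree $k$ or, equivalently, how far $k$-wise independence determines the expected cost. We show that in every finite metric with a root, and for all sampling probabilities, $O(\varepsilon^{-2}\log(1/\varepsilon))$-wise independence determines the expected cost of the minimum spanning tree on the sample and the root within a factor $1\pm\varepsilon$. A polynomial dependence on $1/\varepsilon$ is necessary. We obtain a deterministic polynomial-time approximation scheme for the expected minimum spanning tree cost of independently present points in an arbitrary metric; such a scheme was known for the Euclidean plane. For Steiner forests, we show that pairwise independence already determines the expected optimal cost within a constant factor. This factor cannot be made arbitrarily close to one, even for Steiner trees on $n$ terminals and $\Omega(n)$-wise independence.

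**Keywords** Derandomization · Limited independence · Minimum spanning tree · Steiner forest · Network design

## 1 Introduction

A Sample-Augment algorithm [13] marks each terminal of a network design instance independently, builds a network on the marked terminals, and attaches the remaining terminals to it. Van Zuylen [22] showed how to choose the sample deterministically for many such algorithms. Her method bounds the cost of the network on a sample $D$ by a function of the form $b+\sum_{j\in D}r_j$, whose expectation is easy to compute. In this paper we ask what polynomials of higher degree can do, as bounds both from above and from below.

Consider, for example, the single source rent-or-buy problem with source $o$, metric $\ell$ and buying factor $M$. The algorithm marks each sink with probability $1/M$. If it connects the marked sinks by a minimum spanning tree, it pays

$$M\,T(D)+\sum_j \ell(j,D\cup\{o\}),$$

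where $T(D)$ is the cost of a minimum spanning tree on $D\cup\{o\}$. The expectation of the second term has a closed form. The expectation of the first term is the obstacle identified in [22], and the affine bound gets around it at the price of a constant factor.

Our question has an equivalent form. A polynomial of degree $k$ has the same expectation under all $k$-wise independent distributions with given marginals. Conversely, a cost whose expectation is nearly the same under all these distributions lies between two nearly equal polynomials of degree $k$. So we are asking how much of the independence of the sample is needed to determine the expected cost of the network.

It is not clear that any $k$ independent of the number of terminals gives accuracy $1\pm\varepsilon$. Whether an edge belongs to the minimum spanning tree can depend on arbitrarily long paths. Moreover, an error made at one distance scale may be repeated at an unbounded number of scales.

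### 1.1 Related Work

Gupta, Srinivasan and Tardos [15] first used limited independence in a Sample-Augment algorithm, and obtained a deterministic 4.2-approximation algorithm for single source rent-or-buy. Affine bounds were introduced by Williamson and van Zuylen [21] and developed into a framework in [22]. These analyses bound the cost from above, within a constant factor of the optimum.

Agrawal, Ding, Saberi and Ye [1] study the correlation gap, which measures how much the expected cost can increase when only the marginals are fixed. For Steiner forests, a constant bound on this gap follows from the strict cost shares of [11, 13]. Lower bounds on the expected cost behave differently. Marginals alone give none, and pairwise independence can lose an unbounded factor even for matroid rank functions; see Dughmi, Kalayci and Patel [8]. Benjamini, Gurel-Gurevich and Peled [4] show that bounded independence does not determine long-range connectivity in percolation.

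Kamousi, Chan and Suri [17] study the expected minimum spanning tree cost of independently present points. They prove that computing it is #P-hard, and give a randomized approximation scheme for general metrics and a deterministic one for the Euclidean plane. Huang and Li [16] give randomized schemes for further objectives and models. We know of no earlier deterministic scheme for general metrics.

Our proofs borrow several ideas. Estimating a spanning tree by counting the components of threshold graphs with truncated searches is due to Chazelle, Rubinfeld and Trevisan [6]. Czumaj and Sohler [7] adapted this to metrics by replacing close points with representatives. Truncated inclusion–exclusion is a standard tool for limited independence [9]. The potential in Sect. 4 is modeled on the one in the local search algorithm for Steiner forest of Groß et al. [12].

### 1.2 Our Results

Table 1 summarizes our results. In it, $n$ is the number of terminals and $\gamma>0$ is an absolute constant.

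**Table 1** Expected cost under limited independence, compared with full independence

| Cost on the sample | Independence | Comparison | Theorem |
|---|---|---|---|
| Minimum spanning tree, with a root | $O(\varepsilon^{-2}\log(1/\varepsilon))$-wise | always within $1\pm\varepsilon$ | 5 |
| Minimum spanning tree, with a root | $k$-wise | ratio can be $1+\Omega(k^{-5})$ | 15 |
| Optimal Steiner forest | pairwise | always within a constant factor | 12 |
| Optimal Steiner tree | $\gamma n$-wise | ratio can be $1-\gamma$ or less | 16 |

The first row is our main result. It gives a deterministic polynomial-time approximation scheme for the expected minimum spanning tree cost in any metric, with or without a root. In particular, for algorithms such as the one in the example, the conditional expectations that [22] had to avoid can be computed to any fixed accuracy. For the rent-or-buy and two-stage Steiner tree algorithms with a spanning tree subroutine, we also get a polynomial list of samples, chosen without looking at the metric, whose best member costs at most $1+\varepsilon$ times the expected cost of the randomized algorithm.

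The third row comes from a quadratic lower bound on the Steiner forest cost that matches an affine upper bound in expectation, up to a constant. We have not tried to optimize constants.

Section 2 contains the general tools. We treat minimum spanning trees in Sect. 3 and Steiner forests in Sect. 4. The two negative results are in Sect. 5, and Sect. 6 lists open questions.

## 2 General Framework

Let $\mathcal D=\{1,\dots,n\}$, with sampling probabilities $p_1,\dots,p_n\in[0,1]$, and write $p(S)=\sum_{j\in S}p_j$. As in [22], $\mathbb D$ is a random subset of $\mathcal D$, and $\mathbb E_p$ and $\mathbb P_p$ refer to fully independent sampling. A distribution $\mu$ is *$k$-wise independent* if

$$\mathbb P_\mu[S\subseteq\mathbb D]=\prod_{j\in S}p_j\qquad\text{whenever }|S|\le k.$$

Thus the marginals are always $p$. A function of $D$ has *degree $k$* if it is a linear combination of the indicators $\mathbf 1[S\subseteq D]$ with $|S|\le k$. The bounds used in [22] have degree one.

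The following lemma is linear programming duality, with one variable $\mu(D)$ for each set $D$. It lets us read every row of Table 1 as a statement about polynomials.

**Lemma 1** (cf. [2]) *For any $C:2^{\mathcal D}\to\mathbb R$, the maximum of $\mathbb E_\mu[C]$ over $k$-wise independent $\mu$ equals the minimum of $\mathbb E_p[U]$ over functions $U\ge C$ of degree $k$. The symmetric statement holds for bounds from below.*

We need two further known results.

**Lemma 2** [18] *For fixed $k$ and rational $p$, a $k$-wise independent distribution supported on $O(n^k)$ sets can be constructed in deterministic polynomial time.*

**Lemma 3** [3] *Let $h\ge4$ be even, and let $X$ be a sum of $h$-wise independent variables in $[0,1]$, with mean $m$. Then $\mathbb P[|X-m|\ge a]\le 8\big((hm+h^2)/a^2\big)^{h/2}$ for all $a>0$.*

Put $K=8h$ and $\theta=8\cdot2^{-h}$. If $\mu$ is $h$-wise independent and $p(S)=m\ge K$, then Lemma 3 gives

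$$\mathbb P_\mu[S\cap\mathbb D=\emptyset]\le 8(2h/m)^{h/2}\le\theta\,(K/m)^2. \tag{1}$$

### 2.1 Decision Trees with Few Positive Answers

Our local computations will ask adaptive questions of the form "is $j\in D$?", never repeating a question. They may ask many questions, but they receive few positive answers.

**Lemma 4** *Let $f:2^{\mathcal D}\to[0,1]$ be computed by a decision tree with at most $d$ positive answers on every path, where $d\ge1$ is an integer. If $\mu$ is $40d$-wise independent, then $|\mathbb E_\mu[f]-\mathbb E_p[f]|\le2^{-d}$.*

*Proof* The *mass* of a node is the sum of $p_j$ over the questions answered on the way to it. Cut every path at its first node of mass at least $7d$, and call such a node a *deep* leaf. Every leaf of the cut tree has mass at most $8d$. A leaf is the event that $P\subseteq\mathbb D$ and $Z\cap\mathbb D=\emptyset$, for disjoint sets $P,Z$ with $|P|\le d$. Write $\pi_P=\prod_{j\in P}p_j$.

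A deep leaf has $p(Z)\ge6d$. Since $1-x\le(1-x/2)e^{-x/2}$ on $[0,1]$, its probability under $\mathbb P_p$ is at most $2^de^{-3d}$ times its probability under $\mathbb P_{p/2}$. So the deep leaves have total probability at most $10^{-d}$ under $\mathbb P_p$.

Under independent sampling with probabilities $p_j/(1+p_j)$, a leaf has probability $\pi_P/\prod_{j\in P\cup Z}(1+p_j)\ge\pi_Pe^{-8d}$. Hence the sum of $\pi_P$ over all leaves is at most $e^{8d}$.

Let $m=39d$. By the Bonferroni inequalities, the indicator of a leaf lies between the two functions

$$\mathbf 1[P\subseteq D]\sum_{i=0}^{u}(-1)^i\binom{|Z\cap D|}{i},\qquad u\in\{m-1,m\}.$$

Both have degree $40d$, and their expectations differ by at most $\pi_P(8d)^m/m!$. Therefore

$$\sum_{\text{leaves}}\big|\mathbb P_\mu[\text{leaf}]-\mathbb P_p[\text{leaf}]\big|\le e^{8d}(8e/39)^{39d}\le10^{-d}.$$

The function $f$ is constant on every leaf that is not deep, so its two expectations differ by at most $2\cdot10^{-d}\le2^{-d}$. □

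## 3 Minimum Spanning Trees

Let $\ell$ be a metric on $\mathcal D\cup\{o\}$, where the root $o$ is always present. Distinct points may be at distance zero. Recall that $T(D)$ is the cost of a minimum spanning tree on $D\cup\{o\}$, and put $\Lambda=\mathbb E_p[T(\mathbb D)]$.

**Theorem 5** *For every $\varepsilon\in(0,1/2]$ there is $k=O(\varepsilon^{-2}\log(1/\varepsilon))$ such that, for every finite metric with a root, every $p$, and every $k$-wise independent $\mu$,*

$$(1-\varepsilon)\Lambda\le\mathbb E_\mu[T(\mathbb D)]\le(1+\varepsilon)\Lambda, \tag{2}$$

$$\sum_{v\in\mathcal D}p_v\,\Big|\mathbb E_\mu[\ell(v,\mathbb D\cup\{o\})]-\mathbb E_p[\ell(v,\mathbb D\cup\{o\})]\Big|\le\varepsilon\Lambda. \tag{3}$$

In Sect. 3.1 we derive the theorem from four lemmas, which we prove in Sect. 3.2.

### 3.1 A Local Description of Each Scale

Let $\delta=\varepsilon/48$, and let $h$ be the least even integer for which $\theta=8\cdot2^{-h}\le\varepsilon\delta/200$. Set

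$$K=8h,\qquad d=\lceil800K/(\varepsilon\delta)\rceil,\qquad k=120d+1.$$

Then $k=O(\varepsilon^{-2}\log(1/\varepsilon))$. We have $h\ge18$, $h\le d\le5h2^h$ and $2^{-h/2}\le\varepsilon/277$, from which

$$2d^2\le e^K,\qquad 2^{-3d}\le\min\{\theta,1/d\},\qquad24K\theta\le\varepsilon. \tag{4}$$

The *$t$-components* of a point set are the components of the graph that joins points at distance at most $t$. Let $N_t(D)$ be the number of $t$-components of $D\cup\{o\}$ that do not contain $o$. Kruskal's algorithm shows that

$$T(D)=\int_0^\infty N_t(D)\,dt. \tag{5}$$

A truncated search estimates $N_t$ with an error proportional to the number of nodes in the graph. To make these errors summable over $t$, we will contract large dense regions into single nodes that do not depend on the sample.

Let $B(v,r)$ be the set of points within distance $r$ of $v$. Let $m(v,r)=p(B(v,r))$ if $o\notin B(v,r)$, and $m(v,r)=\infty$ otherwise. Define

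$$\psi(m)=\min\{1,(K/m)^2\},\qquad\Psi(r)=\sum_{v\in\mathcal D}p_v\,\psi(m(v,r)),$$

with $\psi(0)=1$ and $\psi(\infty)=0$. The first lemma bounds the sparse regions at all scales together.

**Lemma 6** $\int_0^\infty\Psi(r)\,dr\le24K\Lambda$.

Fix $t>0$. Among the points $v$ with $m(v,\delta t)\ge K$, choose a maximal set of *centers* that contains $o$ and has all pairwise distances greater than $2\delta t$. We choose it greedily in a fixed order, so that all quantities below are piecewise constant in $t$.

The *cell* of a center $y$ is $B(y,2\delta t)$. A point that lies in no cell is *light*, and $L_t$ is the set of light points. The *groups* are the $(t/3)$-components of the set of centers. Let $g_t$ be the number of groups other than the root's group, and put $w_t=g_t+p(L_t)$. None of these objects depends on the sample.

Given $D$, a center is *empty* if its cell contains no point of $D\cup\{o\}$. Let $\varphi_t(D)$ be the number of empty centers.

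**Lemma 7** *We have $\int_0^\infty w_t\,dt\le50K\Lambda/\delta$. For every $k$-wise independent $\mu$, we have $\int_0^\infty\mathbb E_\mu[\varphi_t]\,dt\le24\theta\Lambda/\delta$.*

Define a graph $\Gamma_t(D)$ whose *nodes* are the groups and the single points of $D\cap L_t$. Any two points that belong to different nodes and are at distance at most $t$ form a *link* between these nodes. A link is *sound* if neither of its points is an empty center. Let $\kappa_t(D)$ be the number of components of $\Gamma_t(D)$ that do not contain the root's group. Let $\kappa'_t(D)$ be the same number when only sound links are used.

**Lemma 8** *For every $D$,*

$$N_{(1-4\delta)t}(D)\ge\kappa_t(D)-\varphi_t(D)\qquad\text{and}\qquad N_{(1+4\delta)t}(D)\le\kappa'_t(D)+\varphi_t(D).$$

We estimate both counts by the search in Fig. 1, in which all choices are made in a fixed order. If the starting node $z$ is a light point, the search takes $z\in D$ as already known.

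> **Explore**$(z)$
>
> 1. (*Search Step*) Start with the tree consisting of the node $z$. Until the tree has $d$ nodes or contains the root's group, do the first of the following that applies.
>    - If a group outside the tree has a link to the tree, add the group and one such link.
>    - If a light point not yet asked about is within distance $t$ of a point of a tree node, ask whether it is in $D$. If it is, add it with one link.
>    - Declare the tree *complete* and end the step.
> 2. (*Verification Step*) For each center $y\ne o$ on a link of the tree, ask about the points of its cell until one is known to be in $D$ or none is left.
> 3. Let $a_z^-$ be the reciprocal of the number of tree nodes if the tree is complete, and $0$ otherwise. Let $a_z^+=\max\{a_z^-,1/d\}$ if all links of the tree are sound, and $1$ otherwise.

**Fig. 1** Local search in $\Gamma_t(D)$

Let $A_t^-(D)$ and $A_t^+(D)$ be the sums of $a_z^-$ and $a_z^+$ over the nodes $z$ of $\Gamma_t(D)$ other than the root's group.

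**Lemma 9** *For every $D$, we have $A_t^-(D)\le\kappa_t(D)$ and $\kappa'_t(D)\le A_t^+(D)$. For every $k$-wise independent $\mu$,*

$$\mathbb E_\mu[A_t^-]\ge\mathbb E_p[A_t^-]-w_t/d\qquad\text{and}\qquad\mathbb E_\mu[A_t^+]\le\mathbb E_p[A_t^-]+3w_t/d.$$

*Proof of Theorem 5* By (5) and Lemmas 8 and 9, every $D$ satisfies

$$\frac{T(D)}{1-4\delta}\ge\int_0^\infty(A_t^--\varphi_t)\,dt,\qquad\frac{T(D)}{1+4\delta}\le\int_0^\infty(A_t^++\varphi_t)\,dt.$$

For any two $k$-wise independent distributions $\mu$ and $\nu$, Lemmas 7 and 9 now give

$$\frac{\mathbb E_\mu[T]}{1+4\delta}-\frac{\mathbb E_\nu[T]}{1-4\delta}\le\frac4d\cdot\frac{50K\Lambda}{\delta}+\frac{48\theta\Lambda}{\delta}\le\frac{\varepsilon\Lambda}2.$$

Recall that $4\delta=\varepsilon/12$. Taking $\nu$ fully independent gives the upper bound in (2), and taking $\mu$ fully independent gives the lower bound for $\nu$.

For (3), note that $\ell(v,D\cup\{o\})$ is the integral over $r$ of the indicator that $B(v,r)$ misses $D\cup\{o\}$. We claim that the probabilities of this event under $\mathbb P_\mu$ and $\mathbb P_p$ differ by at most $\theta\psi(m(v,r))$. If the ball contains $o$, both are zero. If $K\le m(v,r)<\infty$, the claim follows from (1). If $m(v,r)<K$, the event is decided with at most one positive answer, so Lemma 4 with parameter $3d$ bounds the difference by $2^{-3d}\le\theta$. By Lemma 6 and (4), the left side of (3) is therefore at most $24K\theta\Lambda\le\varepsilon\Lambda$. □

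### 3.2 Proofs of Lemmas 6–9

*Proof of Lemma 6* For $x\ge1$, let $\alpha_v(x)=\min\{r\ge0:m(v,r)\ge x\}$. We first show that

$$\sum_{v\in\mathcal D}p_v\,\alpha_v(x)\le12x\Lambda. \tag{6}$$

The points at distance less than $\alpha_v(x)$ from $v$ do not include $o$, and their probabilities sum to less than $x$. Sample independently, and call $v$ *good* if $v\in\mathbb D$ and fewer than $2x$ of these points, other than $v$, are sampled. By Markov's inequality, $v$ is good with probability at least $p_v/2$.

Take an oriented tour of $\mathbb D\cup\{o\}$ of length at most $2T(\mathbb D)$. From each good $v$, follow the tour to the first point at distance at least $\alpha_v(x)$ from $v$. This happens at $o$ at the latest, and takes at most $\lceil2x\rceil\le3x$ edges. So each edge is used by at most $3x$ good points, and the sum of $\alpha_v(x)$ over good points is at most $6xT(\mathbb D)$. Taking expectations gives (6).

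Now $\psi(m)=\int_K^\infty2K^2x^{-3}\,\mathbf 1[m<x]\,dx$ and $\int_0^\infty\mathbf 1[m(v,r)<x]\,dr=\alpha_v(x)$. Hence

$$\int_0^\infty\Psi(r)\,dr\le\int_K^\infty2K^2x^{-3}\cdot12x\Lambda\,dx=24K\Lambda.\qquad\square$$

*Proof of Lemma 7* The set of centers is maximal, so every light point $v$ has $m(v,\delta t)<K$. Thus $p(L_t)\le\Psi(\delta t)$.

Let $y\ne o$ be a center and let $v\in B(y,\delta t)$. The cell of $y$ contains $B(v,\delta t)$ and has mass at least $K$. By (1),

$$\mathbb P_\mu[y\text{ is empty}]\le\theta\,\psi(m(v,\delta t)).$$

Average this over $v\in B(y,\delta t)$ with weights $p_v$, whose sum is at least $K$. The balls $B(y,\delta t)$ are disjoint, so summing over $y$ gives $\mathbb E_\mu[\varphi_t]\le\theta\Psi(\delta t)/K$. The second claim now follows from Lemma 6.

For the first claim, we show that every $D$ satisfies

$$g_t\le N_{t/8}(D)+|D\cap L_t|+\varphi_t(D). \tag{7}$$

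For a group $H$, let $D_H$ be the set of points of $D\cup\{o\}$ in its cells. The sets $D_H$ of different groups are more than $t/3-4\delta t\ge t/4$ apart. Consider a group $H$ other than the root's.

- If $D_H=\emptyset$, charge $H$ to one of its centers, which is empty.
- If a point of $D\cup\{o\}$ outside $D_H$ is within $t/8$ of $D_H$, that point is light. Charge $H$ to it. No other group can be charged to the same point.
- Otherwise, $D_H$ contains a whole $(t/8)$-component that avoids $o$. Charge $H$ to this component.

This proves (7). Taking $\mathbb E_p$ and integrating, we get

$$\int_0^\infty w_t\,dt\le8\Lambda+\frac{48K\Lambda}\delta+\frac{24\theta\Lambda}\delta\le\frac{50K\Lambda}\delta.\qquad\square$$

*Proof of Lemma 8* Map each point of $D\cup\{o\}$ to itself if it is light or is the root, and otherwise to a center whose cell contains it. No point moves more than $2\delta t$. So every $(1-4\delta)t$-component is mapped into one component of $\Gamma_t(D)$, and the root's component is mapped into the root's component.

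If a center $y$ is not empty, some point is mapped to a center within $4\delta t$ of $y$, and hence into the group of $y$. So a component of $\Gamma_t(D)$ that is missed by the map contains an empty center. This gives the first inequality.

For the second, let $S$ consist of the nonempty centers and the points of $D\cap L_t$. Represent each nonempty center by a point of $D\cup\{o\}$ in its cell, and each light point by itself. Every point of $D\cup\{o\}$ is within $4\delta t$ of a representative. Points of $S$ at distance at most $t$ have representatives at distance at most $(1+4\delta)t$. Therefore $N_{(1+4\delta)t}(D)+1$ is at most the number of $t$-components of $S$.

The vertices of a connected graph can be ordered so that consecutive vertices are at most three edges apart [20]. So each group can be ordered with consecutive centers at distance at most $t$. Deleting the empty centers breaks these sequences in at most $\varphi_t(D)$ places. Repair each break with an artificial edge. The points of $S$ in each group are then connected, and every sound link joins two points of $S$, so at most $\kappa'_t(D)+1$ components remain. Removing the artificial edges adds at most $\varphi_t(D)$ components. □

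*Proof of Lemma 9* Each of $\kappa_t$ and $\kappa'_t$ is a sum over nodes. A node contributes zero if its component contains the root's group, and the reciprocal of the size of its component otherwise.

A complete tree spans a component of $\Gamma_t(D)$ that avoids the root's group. Hence $A_t^-\le\kappa_t$. If all links of the tree grown from $z$ are sound, the tree lies in one component of the graph of sound links. The contribution of $z$ to $\kappa'_t$ is then at most $a_z^-$ if the tree is complete, and at most $1/d$ if it is not. Hence $\kappa'_t\le A_t^+$.

When $z$ is a light point with $p_z>0$, all expectations below are conditioned on $z\in\mathbb D$. Under this conditioning the other points are still $120d$-wise independent, with the same marginals.

The Search Step asks only about light points, which lie in no cell. It selects at most $2d$ centers for verification. Under full independence, given the outcome of that step, each of them is empty with probability at most $e^{-K}$. By (4),

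$$\mathbb E_p[a_z^+-a_z^-]\le1/d+2de^{-K}\le2/d.$$

Explore receives at most $3d$ positive answers. By Lemma 4, replacing $\mathbb E_p$ by $\mathbb E_\mu$ changes the expectation of $a_z^-$ or of $a_z^+$ by at most $2^{-3d}\le1/d$. Sum these bounds with weight one for each of the $g_t$ groups and weight $p_z$ for each light point $z$. The total weight is $w_t$. □

### 3.3 Deterministic Algorithms

In this subsection all inputs are rational.

**Corollary 10** *For every fixed $\varepsilon>0$, the expected minimum spanning tree cost of independently present points in a finite metric, with or without a root, can be computed within a factor $1\pm\varepsilon$ in deterministic polynomial time.*

*Proof* With a root, compute $\mathbb E_\mu[T]$ for the distribution of Lemma 2 and apply Theorem 5. Without a root, condition on the present point of smallest index, as in [22, Sect. 2.1]. It is $j$ with probability $p_j\prod_{i<j}(1-p_i)$. Given this event, we have an independent sample of $\{j+1,\dots,n\}$ with root $j$. Add up the $n$ rooted estimates with these weights. □

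Now consider a Sample-Augment algorithm whose cost on the sample $D$ is

$$C(D)=M\,T(D)+\sum_{v\in\mathcal D}u_v\,\ell(v,D\cup\{o\}),\qquad M,u_v\ge0.$$

The expectation of the sum can be computed exactly [22]. So Corollary 10 approximates $\mathbb E_p[C]$ for every $p$. This includes all conditional expectations obtained by fixing some of the marks.

**Corollary 11** *For fixed $\varepsilon>0$, a list of samples can be computed from $p$ alone in deterministic polynomial time with the following property. For every metric, and every such $C$ with $u_v\le Mp_v$ whenever $p_v<1$, the list contains a set $D$ with $C(D)\le(1+\varepsilon)\mathbb E_p[C]$.*

*Proof* Take the support of the distribution $\mu$ of Lemma 2, with $k$ chosen for accuracy $\varepsilon/2$. The terms of the sum with $p_v=1$ vanish almost surely. By (2) and (3), $\mathbb E_\mu[C]\le\mathbb E_p[C]+\varepsilon M\Lambda\le(1+\varepsilon)\mathbb E_p[C]$. □

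The hypothesis holds for the rent-or-buy algorithm of Sect. 1. It also holds for the two-stage rooted Steiner tree algorithm with independent decisions [14]. There $M=1$, $u_v=\sigma q_v$ and $p_v=\min\{1,\sigma q_v\}$, for inflation factor $\sigma$ and activation probabilities $q_v$. Lemma 7 of [22] gives $\mathbb E_p[C]\le4\,OPT$, because a minimum spanning tree costs at most twice as much as an optimal Steiner tree. So the best sample on the list has guarantee $4+\varepsilon$, where the affine analysis in [22] gives 8.

## 4 Steiner Forests and Pairwise Independence

Let $G=(V,E)$ be a connected graph with nonnegative rational edge costs. Each element $j\in\mathcal D$ is now a pair of vertices $(s_j,t_j)$, its *ends*. Let $SF(D)$ be the minimum cost of an edge set that connects the ends of every pair in $D$. Rooted Steiner trees are the case in which all $t_j$ coincide.

A lower bound of degree one is useless here. Take $n$ copies of one pair at distance one, with $p_j=1/n$. Independent sampling has expected cost at least $1-1/e$, while sampling all copies or none has expected cost $1/n$. Degree two is enough.

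**Theorem 12** *For every instance and every $p$, there are a function $U$ of degree one and a function $Q$ of degree two such that $Q\le SF\le U$ and $\mathbb E_p[U]\le4240\,\mathbb E_p[Q]$. Consequently, if $\mu$ is pairwise independent and $\nu$ is any distribution with the same marginals, then*

$$\mathbb E_\nu[SF(\mathbb D)]\le4240\,\mathbb E_\mu[SF(\mathbb D)].$$

The construction below serves only to prove existence, and we make no claim about its running time.

### 4.1 Construction of the Two Bounds

Contract the edges of cost zero and discard the pairs whose ends coincide. Scale the costs to integers that are at least 144, and subdivide all edges into edges of cost one. This only rescales $SF$. Ends that are distinct vertices are now at least 144 apart.

For $F\subseteq E$, let $\ell_F$ be the shortest path distance when the edges of $F$ have length zero. The *ball* of radius $r$ about a vertex, or about a component of $(V,F)$, is the set of edges with both endpoints within $\ell_F$-distance $r$ of it. Balls can only grow when $F$ grows.

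Every vertex has a nonnegative label. The *radius* $r(X)$ of a component $X$ of $(V,F)$ is its largest label, and the *zone* of $X$ is the ball of radius $r(X)$ about $X$. Define the potential

$$\Phi=|F|+24\sum_Xr(X).$$

We call $F$ *closed* if no superset of $F$ has smaller potential. To *close* $F$, we replace it by such a superset for as long as one exists.

Suppose that $F$ is closed and that a walk of $\ell_F$-length $W$ meets distinct components $X_1,\dots,X_q$. Adding the walk to $F$ does not lower the potential, so

$$W\ge24\Big(\sum_ir(X_i)-\max_ir(X_i)\Big). \tag{8}$$

In particular, distinct components $X,X'$ satisfy $\ell_F(X,X')\ge24\min\{r(X),r(X')\}$.

The procedure in Fig. 2 creates *cores*. A core $\omega$ has a pair $j(\omega)$, a center, a radius $r_\omega$ and a *weight* $p_{j(\omega)}r_\omega$. It stands for a length of about $r_\omega$ that any forest must spend near its center if its pair is sampled. A core is *open* until it is *retired*, which happens when too much weight has gathered nearby.

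> **Build-Cores**$(G,p)$
>
> Start with $F=\emptyset$ and all labels zero. Consider the scales $r=1,16,16^2,\dots$, ending with the first for which $2r$ is at least the diameter of $G$. At each scale, do the following for each pair $j$ and each end $v$ of $j$.
>
> 1. If $\ell_F(s_j,t_j)\le2r$, or if a component of radius $3r$ is within $\ell_F$-distance $4r$ of $v$, go on to the next end.
> 2. Let $N$ be the set of open cores whose centers are within $\ell_F$-distance $2r$ of $v$.
> 3. If the total weight of $N$ is less than $r/10$, create an open core $\omega$ with pair $j$, center $v$ and radius $r$. Record $N_\omega=N$, and record the current ball $B_\omega$ of radius $r$ about $v$.
> 4. Otherwise, retire all cores in $N$, give $v$ the label $3r$, and close $F$.

**Fig. 2** Construction for Steiner forests

Labels never decrease, and $F$ is closed whenever Step 1 is reached. Using the final $F$, define

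$$U(D)=|F|+\sum_{j\in D}\ell_F(s_j,t_j),$$

$$Q(D)=\sum_{\omega:\,j(\omega)\in D}\Bigg(\frac25r_\omega-2\sum_{\substack{\omega'\in N_\omega\\ j(\omega')\in D\setminus\{j(\omega)\}}}r_{\omega'}\Bigg).$$

Clearly $SF\le U$, and the degrees are one and two. Let $\Sigma$ be the total weight of all cores created.

**Lemma 13** $Q(D)\le SF(D)$ *for every* $D$.

**Lemma 14** $\mathbb E_p[U]\le848\,\Sigma$.

*Proof of Theorem 12* By the test in Step 3,

$$\mathbb E_p[Q]\ge\sum_\omega p_{j(\omega)}\Big(\frac25r_\omega-\frac2{10}r_\omega\Big)=\frac\Sigma5.$$

With Lemmas 13 and 14, this gives the first statement. The second follows from

$$\mathbb E_\nu[SF]\le\mathbb E_p[U]\le4240\,\mathbb E_p[Q]=4240\,\mathbb E_\mu[Q]\le4240\,\mathbb E_\mu[SF].\qquad\square$$

### 4.2 Proofs of Lemmas 13 and 14

*Proof of Lemma 13* Let $H$ be an edge set that connects all pairs in $D$. Fix a core $\omega$ with pair $j\in D$, center $v$ and radius $r$. Throughout, $F$, the labels and the status of the cores refer to the moment at which $\omega$ was created.

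Since $\ell_F(s_j,t_j)>2r$, we can follow a simple path of $H$ from $v$ to its first vertex $z$ with $\ell_F(v,z)=r$. Call this path $P$; it lies in $B_\omega$. An edge of $P$ is *private* if it lies in no ball $B_{\omega'}$ of an earlier core with $j(\omega')\in D$. Different cores have disjoint sets of private edges. So it suffices to show that the number $\lambda$ of private edges is at least the term of $\omega$ in $Q(D)$.

Consider an edge of $P$ that is not private, and an earlier core $\omega'$ that witnesses this. There are two cases.

*The core $\omega'$ is retired.* Say it was retired at scale $r'\ge r_{\omega'}$, when a vertex $v'$ received the label $3r'$. Then $B_{\omega'}$ lies within distance $3r'$ of $v'$, and so in the zone of the current component $X$ of $v'$. This zone meets $P$ and $r(X)\le3r$, so $\ell_F(v,X)\le4r$. By Step 1, $r(X)\neq3r$. Hence $r(X)\le3r/16$.

*The core $\omega'$ is open.* Its center is within $r+r_{\omega'}\le2r$ of $v$, so $\omega'\in N_\omega$. If $j(\omega')=j$, its center must be $v$, because the other end is too far away. Such cores come from distinct smaller scales, so their radii sum to at most $r/15$. The radii of the other cores in this case sum to at most

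$$y=\sum\{r_{\omega'}:\omega'\in N_\omega,\ j(\omega')\in D\setminus\{j\}\}.$$

We now build a walk from $v$ to $z$. Move along $P$. On reaching an edge that is not private, choose a zone or ball that contains it, as found above. Go to its component or center, then to the far endpoint of the last edge of $P$ that it contains, and continue along $P$ from there. Each detour costs at most twice the radius, and no zone or ball is used twice.

Let $S$ be the total radius of the zones used. The $\ell_F$-length $W$ of the walk satisfies

$$r\le W\le\lambda+\frac{2r}{15}+2y+2S.$$

By (8), $S\le W/24+3r/16$. It follows that

$$\lambda\ge\Big(\frac{11}{12}-\frac2{15}-\frac38\Big)r-2y\ge\frac25r-2y.\qquad\square$$

*Proof of Lemma 14* The potential starts at zero. Step 4 raises it by at most $72r$ and retires weight at least $r/10$. Each core is retired at most once, so $|F|\le720\,\Sigma$. It remains to show that, for the final $F$ and every pair $j$,

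$$\ell_F(s_j,t_j)\le128\sum_{\omega:\,j(\omega)=j}r_\omega. \tag{9}$$

At scale 1 the set $F$ stays empty. Indeed, a component joining $q\ge2$ labeled vertices needs at least $72q$ edges, and lowers the second term of $\Phi$ by only $72(q-1)$.

Let $r^*$ be the first scale at which the test $\ell_F(s_j,t_j)\le2r$ succeeds for an end of $j$. Then $r^*\ge16$. At every scale $r<r^*$, each end of $j$ either receives a core of $j$ or is *covered*, meaning that it lies within distance $4r$ of a component of radius at least $3r$. An end that is covered at a scale stays so.

Let $r_0$ be the largest radius below $r^*$ of a core of $j$, and put $r_1=16r_0$. If there is no such core, put $r_1=1$. If $r_1=r^*$, then $\ell_F(s_j,t_j)\le32r_0$ and (9) holds.

Otherwise both ends are covered at every scale $r$ with $r_1\le r<r^*$. Consider the covering components in the final $F$. Those covering the same end at scales $r$ and $16r$ are within distance $68r<72r$ of each other, so they coincide by (8). Those covering the two ends at scale $r=r^*/16$ are within $8r+32r<72r$ of each other, so they coincide as well. A single component is therefore within $4r_1$ of both ends.

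If $r_0$ exists, this gives $\ell_F(s_j,t_j)\le8r_1=128r_0$. If it does not, both ends were covered at scale 1 while $F$ was empty, so both ends were themselves labeled. We may then take their own components as the covering components at scale 1, and get $\ell_F(s_j,t_j)=0$. This proves (9). □

## 5 Limits of Bounded Independence

### 5.1 Minimum Spanning Trees

The next theorem shows that the $k$ in Theorem 5 must be $\Omega(\varepsilon^{-1/5})$. It uses the familiar way of encoding a parity as the difference between one cycle and two.

**Theorem 15** *For every $k\ge2$ there are a rooted metric with distances 1 and 2, probabilities $p$, and a $k$-wise independent $\mu$ such that $\mathbb E_\mu[T]\ge(1+\Omega(k^{-5}))\,\mathbb E_p[T]$.*

*Proof* Let $L=k+1$ and $w=4L^3$. The points are the vertices of the complete graph $K_w$, each with probability one, and its edges, each with probability $\rho=(1-1/L)/w$. An edge is at distance 1 from its two endpoints. All other distances, including those to the root, are 2.

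A sample is a graph on $w$ vertices. If it has $a$ edges and $c$ components, then $T=w+a+c$. This equals $2w$ plus the cycle rank $a-w+c$ of the graph. In particular, $\mathbb E_p[T]\le3w$.

Consider graphs that consist of a 2-regular graph on a set $S$ of $2L$ vertices, together with a forest in which no tree contains two vertices of $S$. Let $\mathcal A_1$ be the event that the sample has this form with one cycle on $S$. Let $\mathcal A_2$ be the event that it has this form with two cycles of length $L$. The cycle ranks are one and two.

Conditioned on either event, $S$ and the forest have the same joint distribution, and given these the cycles on $S$ are uniformly random. We can generate the cycles as follows. Arrange $S$ at random in a cyclic sequence of $L$ columns of two vertices each. Join consecutive columns by the straight or the crossed matching, uniformly subject to the parity of the number of crossings. Odd parity gives one cycle and even parity gives two. Any $k$ edges depend on at most $L-1$ of the $L$ choices, and these choices are uniform under both parities. So the two conditional distributions agree on every set of $k$ edges.

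Define $\mu$ by sampling independently and, if $\mathcal A_1$ occurs, replacing the sample by one conditioned on $\mathcal A_2$. Then $\mu$ is $k$-wise independent, and $\mathbb E_\mu[T]-\mathbb E_p[T]=\mathbb P_p[\mathcal A_1]$.

The expected number of cycles of length $2L$ is

$$\frac{w(w-1)\cdots(w-2L+1)}{4L}\,\rho^{2L}=\Omega(1/L).$$

Given that a particular such cycle is present, $\mathcal A_1$ occurs if the other edges contain no cycle and no path between two of its vertices. The expected number of these obstructions is at most

$$\sum_{i\ge3}\frac{(w\rho)^i}{2i}+4L^2\sum_{i\ge1}w^{i-1}\rho^i\le\frac{\ln L}2+1.$$

By Harris's inequality, and since $1-x\ge e^{-2x}$ on $[0,1/2]$, none occurs with probability at least $e^{-2}/L$. The resulting events are disjoint for different cycles. So $\mathbb P_p[\mathcal A_1]=\Omega(L^{-2})$, while $\mathbb E_p[T]=O(L^3)$. □

### 5.2 Optimal Steiner Trees

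Let $ST(D)$ be the cost of an optimal Steiner tree on $D\cup\{o\}$. Since $T/2\le ST\le T$, Theorem 5 determines its expectation within a factor $2+O(\varepsilon)$. We show that some constant loss is unavoidable. The construction combines the standard reductions of [5, 10] with random parity constraints, as used for example in [19].

**Theorem 16** *There is a constant $\gamma>0$ such that, for infinitely many $n$, some rooted instance with $n$ terminals has a $\lceil\gamma n\rceil$-wise independent $\mu$ with $\mathbb E_\mu[ST]\le(1-\gamma)\,\mathbb E_p[ST]$.*

*Proof* Take $N$ Boolean variables, with $N$ large. Choose $m=100N$ triples of distinct variables independently and uniformly, and let $k=\lfloor N/5000^2\rfloor$.

If the incidence vectors of $q$ triples sum to zero modulo 2, then $q$ is even and the triples lie in a set of $3q/2$ variables. For $2\le q\le k$, the probability that such triples exist is at most

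$$\binom mq\binom N{3q/2}\Big(\frac{3q}{2N}\Big)^{3q}\le\big(2300\sqrt{q/N}\big)^q\le2^{-q}.$$

The sum over even $q$ is at most $1/3$. The expected number of intersecting pairs of triples is at most $450m$. So we can fix the triples such that any $k$ of them are linearly independent modulo 2 and at most $900m$ pairs intersect.

For each triple $e$ and each assignment $\tau\in\{0,1\}^e$, create a Steiner vertex $(e,\tau)$ adjacent to the root, and attach to it a pendant terminal of probability $1/2$. For any two Steiner vertices that disagree on a variable, create a terminal of probability one adjacent to both. All edges have cost one. The number of terminals satisfies $8m\le n\le60000m$.

For $x\in\{0,1\}^N$, let $\mathrm{val}(x,D)$ be the number of triples $e$ for which the pendant terminal of $(e,x|_e)$ is not in $D$. The value $ST(D)$ is $|D|$ plus the least number of Steiner vertices that include a neighbor of every terminal in $D$. A set of Steiner vertices can be left out exactly when its members are pairwise consistent and their pendant terminals are absent. So every $D$ that contains the terminals of probability one satisfies

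$$ST(D)=|D|+8m-\max_x\mathrm{val}(x,D).$$

Under full independence, each $\mathrm{val}(x,\mathbb D)$ is binomial with parameters $m$ and $1/2$. The usual bound on the maximum of $2^N$ subgaussian variables gives

$$\mathbb E_p\big[\max_x\mathrm{val}(x,\mathbb D)\big]\le\frac m2+\sqrt{\frac{mN\ln2}2}<0.56m.$$

The eight pendant terminals of a triple $e$ split into two classes of four, according to the parity of $\tau$. Under independent sampling, let $\beta_e$ be the parity whose class has more absent terminals, with ties broken by a fair coin. Then $\beta_e$ is uniform.

To define $\mu$, choose $x$ uniformly. Then, independently for each $e$, sample its eight terminals conditioned on $\beta_e$ being the parity of $x|_e$. The parities of any $k$ triples are independent and uniform, so $\mu$ is $k$-wise independent.

By symmetry, the pendant terminal of $(e,x|_e)$ is absent with probability $\frac14\mathbb E[\max\{Y,Y'\}]=163/256>0.63$, where $Y$ and $Y'$ are independent binomial variables with parameters $4$ and $1/2$. Hence $\mathbb E_\mu[ST]\le\mathbb E_p[ST]-0.07m$. Since $ST\le2n$, and both $m$ and $k$ are $\Omega(n)$, the theorem follows. □

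## 6 Conclusion

The affine bounds of [22] are the first level of a hierarchy of polynomial bounds. For rooted minimum spanning trees, the hierarchy converges to the expected cost at a rate that depends on neither the metric nor the number of points. For optimal Steiner trees and forests, it is within a constant factor from both sides at degree two, and a constant gap can remain at linear degree.

The independence needed for spanning trees lies between $\Omega(\varepsilon^{-1/5})$ and $O(\varepsilon^{-2}\log(1/\varepsilon))$, and we do not know the right exponent. We also do not know whether Theorem 5 holds for the optimal values of the Steiner cut and subtour elimination relaxations used in [22], which have no formula like (5). Finally, Theorem 12 concerns the cost of connecting the sampled pairs. It does not bound the augmentation cost of the Sample-Augment algorithm for multicommodity rent-or-buy, and we leave open whether that algorithm keeps a constant guarantee under bounded independence.
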